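# A Duality-Free Proof of the AUC Guarantee for the Reformulated 1-Norm Ranking SVM

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Suehiro, Hatano and Takimoto replaced the soft margin 1-norm Ranking SVM, which constrains all $pn$ pairs of $p$ positive and $n$ negative instances, by a linear program with $p+n$ margin constraints. Their main theorem bounds the empirical AUC score of its optimal solutions from below, and is proved through the dual program and the KKT conditions. In this paper, we prove the same theorem by comparing an optimal solution with one explicit feasible point for each class. No external result is used. The argument adapts the classical perturbation view of $\nu$-SVMs, and it also covers the 2-norm version of the theorem.

***key words:*** *bipartite ranking, AUC, Ranking SVM, $\nu$-property*

## 1. Introduction

In bipartite ranking, a learner looks for a function that scores positive instances above negative ones. Its quality on a sample is measured by the fraction of positive-negative pairs that it orders correctly with a given margin, called the empirical AUC score. Ranking SVMs pursue this goal with one constraint per pair, which is expensive for large samples.

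Suehiro et al. [10], [11] proposed a linear program (LP) with one margin constraint per instance, called $\mathrm{OPT}_{\mathrm{soft}}(\nu^+)$. Their main theorem [11, Theorem 3] states that an optimal solution attains its target margin on at least a fraction $1-\nu^+-\nu/\nu^++\nu$ of the pairs. The printed proof is short, but it rests on three further ingredients: the form of the dual LP, the existence of optimal multipliers (strong duality), and complementary slackness.

In this paper, we remove all three. We lower the threshold of one class by the smallest positive slack in that class, and compute the change in the objective. This bounds the number of positive slacks in the class. The theorem then follows by counting pairs, as in [11]. The complete proof is in Sect. 4. It applies to every optimal solution and needs no assumption about ties or integrality.

Several earlier works are close to ours. The bound on the number of margin errors in each class is known for the $2\nu$-SVM of Chew et al. [1]; see also Davenport et al. [2]. The idea of explaining such bounds by moving a threshold is not ours either. It appears in the work of Schölkopf et al. [9] and Rätsch et al. [6], [7] on the $\nu$-property, and it underlies the description of sample quantiles as minimizers [3]. Moving the margin alone does not yield the theorem, however (see Sect. 4), so we move the margin and the bias together.

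Another possible route is through the conditional value-at-risk (CVaR), which Takeda and Sugiyama [12] connected with the $\nu$-SVM. One would eliminate the slacks, split the objective into two CVaR problems, and invoke the theorem that their minimizers are quantiles [8]. That theorem contains the required count. Our proof keeps the slacks and takes one finite step, so it needs no quantiles, one-sided derivatives or convexity. We know of no published proof of the AUC guarantee other than the KKT proof. Our contribution is an elementary proof of this theorem, and we do not claim a new general technique.

We proceed as follows. Sections 2 and 3 give the notation and the optimization problems. Section 4 proves the main theorem. Section 5, on which that proof does not depend, obtains the accompanying margin comparisons of [11] without a duality theorem. Section 6 concludes, and the Appendix treats the 2-norm case.

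## 2. Preliminaries

A sample $S$ consists of positive instances $\boldsymbol{x}_1^+,\dots,\boldsymbol{x}_p^+$ and negative instances $\boldsymbol{x}_1^-,\dots,\boldsymbol{x}_n^-$ in $\mathbb{R}^N$, where $p,n\ge1$. The indices $i$ and $j$ always range over $\{1,\dots,p\}$ and $\{1,\dots,n\}$, respectively. We write $\mathcal{P}_N$ for the probability simplex in $\mathbb{R}^N$.

The *margin* of a pair $(i,j)$ under $\boldsymbol{w}$ is $\boldsymbol{w}\cdot(\boldsymbol{x}_i^+-\boldsymbol{x}_j^-)/2$. For $\rho\in\mathbb{R}$, the *empirical AUC score* is

$$\mathrm{AUC}_{S,\rho}(\boldsymbol{w})=\frac{1}{pn}\,\bigl|\{(i,j):\boldsymbol{w}\cdot(\boldsymbol{x}_i^+-\boldsymbol{x}_j^-)/2\ge\rho\}\bigr|.$$

We fix parameters $\nu\in(0,1]$ and $\nu^+>0$, and put $\nu^-=\nu/\nu^+$.

## 3. 1-Norm Ranking SVM and Its Reformulation

The problem over pairs is the following [11, OP 3]. We denote its optimal value by $\gamma^*$.

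**OP 1: Soft Margin 1-norm Ranking SVM**

$$\begin{aligned}
&\max_{\rho,\boldsymbol{w},\boldsymbol{\xi}}\ \rho-\frac{1}{\nu pn}\sum_{i,j}\xi_{ij}\\
&\text{sub.to}\quad \boldsymbol{w}\cdot(\boldsymbol{x}_i^+-\boldsymbol{x}_j^-)/2\ge\rho-\xi_{ij}\quad\text{for all } i,j,\\
&\phantom{\text{sub.to}}\quad \boldsymbol{w}\in\mathcal{P}_N,\quad\boldsymbol{\xi}\ge\boldsymbol{0}.
\end{aligned}$$

The reformulated problem is [11, OP 9], which we state with its terms rearranged.

**OP 2: $\mathrm{OPT}_{\mathrm{soft}}(\nu^+)$**

$$\max_{\rho,\boldsymbol{w},b,\boldsymbol{\xi}^+,\boldsymbol{\xi}^-}\ \rho-\frac{1}{2\nu^+p}\sum_i\xi_i^+-\frac{1}{2\nu^-n}\sum_j\xi_j^-$$

sub.to $\boldsymbol{w}\in\mathcal{P}_N$, $\ \boldsymbol{\xi}^+,\boldsymbol{\xi}^-\ge\boldsymbol{0}$, and

$$\boldsymbol{w}\cdot\boldsymbol{x}_i^++\xi_i^+\ge\rho-b\quad\text{for all } i,\tag{1}$$

$$-\boldsymbol{w}\cdot\boldsymbol{x}_j^-+\xi_j^-\ge\rho+b\quad\text{for all } j.\tag{2}$$

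## 4. Proof of the AUC Guarantee

**Theorem 1** ([11, Theorem 3]). *Every optimal solution $(\hat\rho,\hat{\boldsymbol{w}},\hat b,\hat{\boldsymbol{\xi}}^+,\hat{\boldsymbol{\xi}}^-)$ of* OP 2 *satisfies*

$$\mathrm{AUC}_{S,\hat\rho}(\hat{\boldsymbol{w}})\ge(1-\nu^+)(1-\nu^-)=1-\nu^+-\frac{\nu}{\nu^+}+\nu.$$

*Proof.* We may assume $\nu^+,\nu^-\le1$. Otherwise, since $\nu^+\nu^-\le1$, the bound is negative.

Suppose that exactly $k\ge1$ of the slacks $\hat\xi_i^+$ are positive, and let $2\varepsilon$ be the smallest of these. Subtract $2\varepsilon$ from each of them, and replace $(\hat\rho,\hat b)$ by $(\hat\rho-\varepsilon,\hat b+\varepsilon)$. The right side of (1) drops by $2\varepsilon$ and (2) is unchanged, so the new point is feasible. The objective changes by

$$-\varepsilon+\frac{k\varepsilon}{\nu^+p},$$

so optimality gives $k\le\nu^+p$. This also holds when $k=0$. The same step with $(\hat\rho-\varepsilon,\hat b-\varepsilon)$ shows that at most $\nu^-n$ of the slacks $\hat\xi_j^-$ are positive.

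Hence at least $(1-\nu^+)p\cdot(1-\nu^-)n$ pairs have $\hat\xi_i^+=\hat\xi_j^-=0$. For each of them, adding (1) and (2) gives $\hat{\boldsymbol{w}}\cdot(\boldsymbol{x}_i^+-\boldsymbol{x}_j^-)\ge2\hat\rho$. □

Setting $\nu^+=\sqrt\nu$ recovers [11, Corollary 4].

**Corollary 2.** *For $\nu^+=\sqrt\nu$, every optimal solution of* OP 2 *satisfies $\mathrm{AUC}_{S,\hat\rho}(\hat{\boldsymbol{w}})\ge(1-\sqrt\nu)^2$.*

The shift of the bias is what separates the two classes. Let $k$ and $l$ be their numbers of positive slacks. Lowering $\rho$ with $b$ fixed gives only $k/(\nu^+p)+l/(\nu^-n)\le2$. For $\nu^+=\nu^-=1/2$, this allows $k=p$ and $l=0$, which would leave no pair to count.

Note also that the proof never changes $\hat{\boldsymbol{w}}$. It therefore remains valid for any class of scoring functions, convex or not, and with any penalty that depends only on the scoring function.

## 5. Comparison with the 1-Norm Ranking SVM

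Suehiro et al. also compare their margins with those of the problems over pairs. For completeness, we give direct proofs of these results.

### 5.1 Hard Margin

The hard margin problems are OP 1 and OP 2 with all slacks fixed to zero.

**Theorem 3** ([11, Theorem 2]). *The two hard margin problems have the same optimal pairs $(\rho,\boldsymbol{w})$.*

*Proof.* Fix $\boldsymbol{w}$, and let $s=\min_i\boldsymbol{w}\cdot\boldsymbol{x}_i^+$ and $t=\min_j(-\boldsymbol{w}\cdot\boldsymbol{x}_j^-)$. The constraints over pairs say that $2\rho\le s+t$. Constraints (1) and (2) say that $\rho-s\le b\le t-\rho$, and such a $b$ exists exactly when $2\rho\le s+t$. So both problems maximize $\rho$ over the same set of pairs $(\rho,\boldsymbol{w})$. □

### 5.2 Soft Margin

Here we assume $\nu^+,\nu^-\le1$, since OP 2 is unbounded otherwise. Indeed, if $\nu^+>1$, then moving to $(\rho+\varepsilon,b-\varepsilon)$ and adding $2\varepsilon$ to every $\xi_i^+$ gains $\varepsilon(1-1/\nu^+)$ for any $\varepsilon>0$. The case $\nu^->1$ is symmetric.

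The next inequality is derived by duality in [11, Sect. 5]. We use the product weights introduced there, and construct them explicitly.

**Theorem 4** ([11]). *An optimal solution of* OP 2 *with margin $\hat\rho$ and objective value $\hat\gamma$ satisfies $\hat\rho\ge\hat\gamma\ge\gamma^*$.*

*Proof.* The first inequality holds because slacks are non-negative. For the second, let $(r,\boldsymbol{w},\boldsymbol{\xi})$ be any feasible point of OP 1. Put $u_i=\boldsymbol{w}\cdot\boldsymbol{x}_i^+$ and $v_j=-\boldsymbol{w}\cdot\boldsymbol{x}_j^-$.

Distribute a total weight of 1 over the indices $i$ in increasing order of $u_i$. Each index receives a weight $d_i^+$ equal to $1/(\nu^+p)$ or to the remaining weight, whichever is smaller. The weight is used up because $\nu^+\le1$. Let $s$ be the largest $u_i$ with $d_i^+>0$, and put $\xi_i^+=\max(s-u_i,0)$. We have $d_i^+=1/(\nu^+p)$ when $u_i<s$, and $d_i^+=0$ when $u_i>s$. Thus

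$$\sum_i d_i^+u_i=s-\frac{1}{\nu^+p}\sum_i\xi_i^+.$$

Define $d_j^-$, $t$ and $\xi_j^-$ in the same way from the $v_j$, with $1/(\nu^-n)$ in place of $1/(\nu^+p)$. Taking $\rho=(s+t)/2$ and $b=(t-s)/2$ gives a feasible point of OP 2. Its objective value is

$$\sum_{i,j}d_i^+d_j^-\,\frac{u_i+v_j}{2}\ \ge\ \sum_{i,j}d_i^+d_j^-(r-\xi_{ij})\ \ge\ r-\frac{1}{\nu pn}\sum_{i,j}\xi_{ij}.$$

Therefore $\hat\gamma\ge\gamma^*$. □

For $\nu^+=\sqrt\nu$, Corollary 2 and Theorem 4 give $\mathrm{AUC}_{S,\gamma^*}(\hat{\boldsymbol{w}})\ge(1-\sqrt\nu)^2$. At the margin $\gamma^*$, this constant can be improved by Markov's inequality. The argument is the usual one by which CVaR controls a tail probability [4]; see [5] for the related notion of buffered AUC.

**Theorem 5.** *Every feasible point of* OP 2 *with objective value $\gamma$ satisfies*

$$\mathrm{AUC}_{S,\gamma}(\boldsymbol{w})\ge1-\max(\nu^+,\nu^-).$$

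*In particular, for $\nu^+=\sqrt\nu$, every optimal solution satisfies $\mathrm{AUC}_{S,\gamma^*}(\hat{\boldsymbol{w}})\ge1-\sqrt\nu$.*

*Proof.* Put $z_{ij}=(\xi_i^++\xi_j^-)/2$. By (1) and (2), the pair $(i,j)$ has margin at least $\rho-z_{ij}$. By the form of the objective, the average of the $z_{ij}$ is at most $\max(\nu^+,\nu^-)(\rho-\gamma)$.

If $\rho=\gamma$, then all $z_{ij}$ vanish and the score is 1. Otherwise $\rho>\gamma$, and a pair with margin below $\gamma$ has $z_{ij}>\rho-\gamma$. Such pairs form a fraction at most $\max(\nu^+,\nu^-)$, by Markov's inequality. The last claim follows from Theorem 4. □

Theorem 5 does not replace Theorem 1, whose margin $\hat\rho$ can exceed $\hat\gamma$.

## 6. Conclusion and Future Work

We have proved the AUC guarantee of Suehiro et al. at full strength, using only the definition of optimality. One explicit step per class replaces the dual program, strong duality and complementary slackness. Our argument treats $\nu^+$ as fixed. It does not address the non-convex problem, raised in [11], of finding the best value of $\nu^+$.

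## Appendix: The AUC Guarantee in the 2-Norm Case

The 2-norm reformulation [11, OP 14] allows any $\boldsymbol{w}\in\mathbb{R}^N$ and requires a non-negative margin.

**OP 3: 2-norm $\mathrm{OPT}_{\mathrm{soft}}(\nu^+)$**

$$\min_{\rho,\boldsymbol{w},b,\boldsymbol{\xi}^+,\boldsymbol{\xi}^-}\ \frac{\|\boldsymbol{w}\|_2^2}{2}-\nu\Bigl(\rho-\frac{1}{2\nu^-p}\sum_i\xi_i^+-\frac{1}{2\nu^+n}\sum_j\xi_j^-\Bigr)$$

sub.to (1), (2), $\ \boldsymbol{\xi}^+,\boldsymbol{\xi}^-\ge\boldsymbol{0}$, and $\rho\ge0$.

**Theorem 6** ([11, Theorem 5]). *Every optimal solution of* OP 3 *satisfies $\mathrm{AUC}_{S,\hat\rho}(\hat{\boldsymbol{w}})\ge(1-\nu^+)(1-\nu^-)$.*

*Proof.* As before, we may assume $\nu^+,\nu^-\le1$. The expression in parentheses is the objective of OP 2 with $\nu^+$ and $\nu^-$ exchanged, and the bound is symmetric in these parameters. If $\hat\rho>0$, the proof of Theorem 1 applies with $\varepsilon$ replaced by $\min(\varepsilon,\hat\rho)$, which preserves $\rho\ge0$.

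If $\hat\rho=0$, the optimal value is at least $\|\hat{\boldsymbol{w}}\|_2^2/2$. The all-zero point is feasible and has value 0, so $\hat{\boldsymbol{w}}=\boldsymbol{0}$. Then $\mathrm{AUC}_{S,0}(\hat{\boldsymbol{w}})=1$. □
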